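# Safeguarded Proximal Gradient Methods on the Stiefel Manifold under KL Exponent 1/2: When Extrapolation Can and Cannot Accelerate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse principal component analysis (PCA) leads to minimizing $f+h$ over the Stiefel manifold $\mathrm{St}(n,r)$, where $\nabla f$ is Lipschitz and $h$ is finite and convex. Yan and Chen proved that their method ATE-ManPG converges linearly under a Kurdyka–Łojasiewicz (KL) inequality with exponent $1/2$ and a relative-error condition. Keeping the KL hypothesis and exact subproblem solves, we remove the relative-error condition and study how the rate depends on the KL condition number $\kappa$. With a suitable Lipschitz estimate, ATE-ManPG eventually contracts the objective gap by the factor $1-\Omega(1/\kappa)$. For general convex $h$ and $n$ at least of order $\kappa\log\kappa$, no deterministic or randomized method based on proximal queries improves this order, even asymptotically on a fixed instance. If $f$ is $C^2$ and $h$ is semialgebraic, as in sparse PCA, a randomized transported extrapolation almost surely attains the asymptotic factor $\exp(-1/(62\sqrt\kappa))$ without knowing the KL constant.

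**Keywords:** Stiefel manifold; proximal gradient method; acceleration; Kurdyka–Łojasiewicz inequality; oracle lower bound

**MSC:** 90C26; 90C30; 90C60

## 1. Introduction

Orthogonality constraints are modeled by the Stiefel manifold $\mathcal M=\mathrm{St}(n,r)=\{X\in\mathbb R^{n\times r}:X^\top X=I_r\}$. We study

$$\min_{X\in\mathcal M}F(X):=f(X)+h(X),\tag{1}$$

where $\nabla f$ is $L$-Lipschitz and $h$ is finite and convex. Sparse PCA is the case $f(X)=-\mathrm{Tr}(X^\top A^\top AX)$, $h(X)=\mu\|X\|_1$.

The manifold proximal gradient method (ManPG) [1] solves a convex subproblem in a tangent space and retracts the solution. Yan and Chen [2] added transported extrapolation, a monotone safeguard and an adaptive proximal parameter. Their Theorem 3 gives linear convergence under a KL inequality with exponent $1/2$ and a relative-error bound, their Assumption 1. That bound can fail (Example 1), and the theorem shows no gain from extrapolation.

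### 1.1. Motivation and Related Work

**KL analysis of retraction-based methods.** He, Liu, Qian and Pan [3] obtain convergence and rates from the KL property of an auxiliary potential, whose exponent they identify under a further condition. Yu, Zeng and Pong [4] treat a proximal point method on the sphere, where the retraction preserves signs. Cui, Hu, Gao and Gu [5] keep an explicit error assumption. We assume the KL inequality only for $F$. Our comparison with an exact proximal point adapts Euclidean ideas from [6,7].

**Faster methods on manifolds.** The extrapolated method of Huang and Wei [8] comes without an accelerated rate, and the rates of Feng, Jiang, Huang and Ying [9] require geodesic convexity assumptions. Chen and Huang [10] obtain superlinear convergence with Newton steps under transversality, nondegeneracy and second-order sufficiency. They also show that transversality can fail for common sparsity patterns.

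**Acceleration under KL exponent 1/2.** Momentum is known to accelerate near local minimizers of $C^4$ [11] and $C^2$ [12] objectives. These proofs linearize the iteration, which is not possible for (1) in general.

**Lower bounds.** Yue, Fang and Lin [13] proved an $\Omega(\kappa\log(1/\varepsilon))$ bound for smooth problems with a gradient oracle. Their instance depends on $\varepsilon$, so it does not limit eventual rates such as those of [2,11,12]. Our bound holds on one instance for all time. It nests infinitely many chains modeled on Carmon, Duchi, Hinder and Sidford [14], and hides directions from a proximal oracle as in Woodworth and Srebro [15].

### 1.2. Our Contributions

All results concern exact subproblem solves and KL exponent $1/2$. The condition number $\kappa$ is defined in Section 2.3.

1. **Linear convergence.** The conclusion of [2, Theorem 3] holds without the relative-error condition, and the KL inequality is needed at only one accumulation point (Theorem 1). Proposition 1 is a converse.
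2. **Optimality.** For general convex $h$ and $n\gtrsim\kappa\log\kappa$, the order $1-\Theta(1/\kappa)$ is asymptotically optimal among all methods based on proximal queries, whatever their memory or randomization (Theorem 2).
3. **Acceleration.** For $f\in C^2$ and semialgebraic $h$, Algorithm 1 almost surely replaces $\kappa$ by $\sqrt\kappa$ in the asymptotic rate (Theorem 3). The limit may be nonisolated or a saddle point, and its multipliers need not be unique.

## 2. Preliminaries

### 2.1. Stiefel Manifold Geometry

Norms of vectors and matrices are Euclidean and Frobenius norms. The projection onto the tangent space $T_X\mathcal M$ is $\mathrm{Proj}_X(Z)=Z-X\,\mathrm{sym}(X^\top Z)$. The polar retraction $\mathrm{Retr}_X(V)=(X+V)(I+V^\top V)^{-1/2}$ satisfies [2, Section 2.1]

$$\|\mathrm{Retr}_X(V)-X\|\le\|V\|,\qquad \|\mathrm{Retr}_X(V)-X-V\|\le\tfrac12\|V\|^2.\tag{2}$$

If $X,Y\in\mathcal M$ and $E=X-Y$, then $\mathrm{sym}(Y^\top E)=-\frac12E^\top E$, so

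$$\|E-\mathrm{Proj}_Y(E)\|\le\tfrac12\|E\|^2.\tag{3}$$

The *slope* is $\mathrm{sl}(X)=\mathrm{dist}\big(0,\mathrm{Proj}_X(\nabla f(X)+\partial h(X))\big)$. A point is *stationary* if its slope is zero.

### 2.2. The ManPG Framework

For $Y\in\mathcal M$ and $t>0$, let $V_t(Y)$ be the minimizer in

$$\Phi_t(Y):=\min_{V\in T_Y\mathcal M}\ f(Y)+\langle\nabla f(Y),V\rangle+\frac1{2t}\|V\|^2+h(Y+V).\tag{4}$$

The function $\Phi_t$ is a manifold analogue of the forward–backward envelope [16]. For $V=V_t(Y)$ there are $\xi\in\partial h(Y+V)$ and a symmetric matrix $\Lambda$ with

$$\nabla f(Y)+V/t+\xi+Y\Lambda=0.\tag{5}$$

Strong convexity gives $\|V_t(Y)\|\le t\,\mathrm{sl}(Y)$, and $V_t(Y)=0$ exactly at stationary points.

**Standing assumptions and constants.** The gradient $\nabla f$ is $L$-Lipschitz on $\mathbb R^{n\times r}$. Let $\mathrm{Lip}(h)$ be a Lipschitz constant of $h$ on an open convex set containing $\mathcal M$ and all points $Y+V_t(Y)$ with $t\le10/L$. Put

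$$\ell:=L+\max_{\mathcal M}\|\nabla f\|+\mathrm{Lip}(h),\qquad \tau:=1/(8\ell).$$

Thus $\ell=2K$ in the notation of [2]. The normal component of (5) gives $\|\Lambda\|\le\ell-L$. We write $V(Y)=V_\tau(Y)$, $\Phi=\Phi_\tau$ and $Y^+=\mathrm{Retr}_Y(V(Y))$.

ATE-ManPG chooses a work point $Y_k$ and $t_k\in[1/L,10/L]$, computes $V_k=V_{t_k}(Y_k)$, and sets $X_{k+1}=\mathrm{Retr}_{Y_k}(\alpha_kV_k)$. By [2, Algorithm 1 and Lemma 1], its exact iteration satisfies

$$\begin{gathered}F(Y_k)\le F(X_k),\qquad \|Y_{k+1}-X_{k+1}\|\le\|V_k\|,\\ F(X_{k+1})\le F(Y_k)-\frac{\alpha_k}{4t_k}\|V_k\|^2,\qquad \frac3{4\ell t_k}\le\alpha_k\le1.\end{gathered}\tag{6}$$

Its accumulation points are stationary [2, Theorem 1].

### 2.3. Kurdyka–Łojasiewicz Inequality

We say that the *KL inequality* holds at a stationary point $X_*$ with constant $\eta$ if

$$F(X)-F(X_*)\le\eta^2\,\mathrm{sl}(X)^2\qquad\text{for all }X\in\mathcal M\text{ near }X_*.\tag{7}$$

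This is the proximal KL inequality of [2] with exponent $1/2$. It imposes nothing where $F(X)\le F(X_*)$. We write $F_*=F(X_*)$ and define

$$\kappa:=1+\ell\eta^2.$$

### 2.4. Two Martingale Facts

Let $(\mathcal F_i)$ be a filtration, let $A_i\in\mathcal F_{i+1}$, and put $\pi_i=\mathbb P(A_i\mid\mathcal F_i)$. Lévy's conditional Borel–Cantelli lemma and the strong law for bounded martingale differences [17] state that, almost surely,

$$\sum_i\mathbf 1_{A_i}=\infty\iff\sum_i\pi_i=\infty,\qquad\qquad \sum_{i<m}(\mathbf 1_{A_i}-\pi_i)=o(m).\tag{8}$$

## 3. The RTE-ManPG Algorithm

### 3.1. Randomized Transported Extrapolation

Fix a Borel choice $\Lambda(Y)$ of the multiplier in (5) for $t=\tau$, such as the one of least norm. With $V=V(Y)$, define

$$W(Y):=-8\ell V+\nabla f(Y+V)-\nabla f(Y)+V\Lambda(Y),\qquad\text{so that }\ \|W(Y)\|\le9\ell\|V\|.\tag{9}$$

This matrix serves as an approximate subgradient of $\Phi$.

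Given $P_0\in\mathcal M$, set $D_0=0$ and $a_j=(j+1)/(16\ell)$, and iterate

$$\begin{gathered}Q_j=\mathrm{Retr}_{P_j}(\theta_jD_j),\qquad P_{j+1}=Q_j^+,\\ D_{j+1}=\mathrm{Proj}_{P_{j+1}}\big(P_j+D_j-a_jW(Q_j)-P_{j+1}\big).\end{gathered}\tag{10}$$

Here $\theta_0=0$, and for $j\ge1$ the $\theta_j$ are independent with density $j(1-\theta)^{j-1}$ on $[0,1]$.

### 3.2. Algorithm Description

**Algorithm 1** RTE-ManPG (randomized transport-extrapolated ManPG)

**Require:** $X_0\in\mathcal M$ and $\ell$. Set $k=0$ and $N_0=1$. For the epochs $i=0,1,2,\dots$:

1. Set $k_i=k$, $P_0=X_k$ and $D_0=0$. Independently of the past, declare the epoch *active* with probability $3/4$, and *plain* otherwise.
2. For $j=0,\dots,N_i-1$:
   - In an active epoch, compute $(P_{j+1},D_{j+1})$ from (10).
   - If the epoch is active and $F(P_{j+1})\le F(X_k)$, set $Y_k=P_{j+1}$. Otherwise set $Y_k=X_k$.
   - Set $V_k=V(Y_k)$ and $X_{k+1}=Y_k^+$, and increase $k$ by one.
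3. Set $\lambda_k=\log(e+\|V_{k-1}\|^{-2})$ and $N_{i+1}=\max\{1,\lfloor k/(2\lambda_k)\rfloor\}$, with $\lambda_k=\infty$ if $V_{k-1}=0$.

An iteration solves at most two subproblems (4), and the method stores a fixed number of matrices.

### 3.3. Comparison with Prior Accelerated Methods

**ATE-ManPG [2].** We keep its projection transport and its acceptance test. The momentum now accumulates over an epoch and survives a rejection. Running a plain sequence beside an accelerated one follows Li and Lin [18].

**Continuized acceleration [19,20].** The random extrapolation length is a discrete form of the device of Even et al. [19], which Wang and Wibisono [20] applied to smooth quasar-convex functions. In place of quasar-convexity, we prove an asymptotic Euler identity for $\Phi$. Euler's identity was used in minimization by Jacobson and Oksman [21].

## 4. Convergence Analysis

We first transfer (7) to the envelope, and then prove the three theorems in order. For either algorithm, put $\Delta_k=F(X_k)-\lim_mF(X_m)$.

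### 4.1. Sufficient Decrease and Transfer of the KL Inequality

**Lemma 1** (Model inequalities)**.** *Let $X,Y\in\mathcal M$, $E=X-Y$, $0<t\le10/L$, $V=V_t(Y)$ and $\alpha\in[0,1]$. Then*

$$F(X)+\tfrac12\big(\tfrac1t+\ell\big)\|E\|^2\ge\Phi_t(Y)+\tfrac1{2t}\|E-V\|^2,\tag{11}$$

$$F(\mathrm{Retr}_Y(\alpha V))\le(1-\alpha)F(Y)+\alpha\Phi_t(Y)-\tfrac\alpha{2t}\|V\|^2+\tfrac\ell2\alpha^2\|V\|^2,\tag{12}$$

$$F(X)\ge F(Y)-\mathrm{sl}(Y)\|E\|-\tfrac\ell2\|E\|^2.\tag{13}$$

**Proof.** Smoothness of $f$ and the subgradient inequality at $Y+V$ give

$$F(X)\ge\Phi_t(Y)-\tfrac1{2t}\|V\|^2+\langle\nabla f(Y)+\xi,E-V\rangle-\tfrac L2\|E\|^2.$$

By (5), the inner product equals $-\frac1t\langle V,E-V\rangle-\langle Y\Lambda,E\rangle$. By (3), $|\langle Y\Lambda,E\rangle|\le\frac{\ell-L}2\|E\|^2$. This proves (11).

By (2),
$$F(\mathrm{Retr}_Y(\alpha V))\le f(Y)+\alpha\langle\nabla f(Y),V\rangle+h(Y+\alpha V)+\tfrac\ell2\alpha^2\|V\|^2,$$
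and convexity of $h$ gives (12).

For (13), choose $g\in\nabla f(Y)+\partial h(Y)$ attaining the slope. Then $F(X)\ge F(Y)+\langle g,E\rangle-\frac L2\|E\|^2$. Split $g$ into its tangent and normal parts and use (3). □

Taking $t=\tau$, $X=Y$ and $\alpha=1$ gives

$$F(Y^+)+\tfrac72\ell\|V(Y)\|^2\le\Phi(Y)\le F(Y)-4\ell\|V(Y)\|^2.\tag{14}$$

Every run of Algorithm 1 therefore satisfies

$$\|V_k\|^2\le\tfrac2{15\ell}(\Delta_k-\Delta_{k+1}).\tag{15}$$

In particular, it keeps the $O(\varepsilon^{-2})$ bound of [2, Theorem 2] without any KL hypothesis.

**Lemma 2** (KL inequality for the envelope)**.** *Suppose (7) holds at $X_*$. For all $Y\in\mathcal M$ near $X_*$,*

$$\Phi(Y)-F_*\le(183\kappa-172)\,\ell\,\|V(Y)\|^2,\tag{16}$$

$$F(Y)-F_*\le46\kappa\big(F(Y)-\Phi(Y)\big),\qquad F(Y)-F_*\le25\kappa\big(F(Y)-F(Y^+)\big).\tag{17}$$

**Proof.** Let $P$ minimize $F+\frac92\ell\|\cdot-Y\|^2$ over $\mathcal M$. Put $d=\|P-Y\|$, $s=\|Y-X_*\|$ and $V=V(Y)$. Optimality gives $\mathrm{sl}(P)\le9\ell d$.

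Comparing $P$ with $X_*$ and using (13) at $X_*$ gives $9d^2\le9s^2+(d+s)^2$. Hence $d\le2s$, and (7) applies at $P$ when $s$ is small.

By (11), comparison with $Y^+$, and (14),

$$\Phi(Y)+4\ell\|P-Y-V\|^2\le F(P)+\tfrac92\ell d^2\le F(Y^+)+\tfrac92\ell\|V\|^2\le\Phi(Y)+\ell\|V\|^2.$$

Thus $d\le\frac32\|V\|$ and $\Phi(Y)-F_*\le(81\ell\eta^2+\frac92)\ell d^2$, which implies (16). Combining (16) with (14) gives (17). □

### 4.2. Linear Convergence Without Relative Error

**Theorem 1** (ATE-ManPG)**.** *Suppose (7) holds at one accumulation point $X_*$ of the exact ATE-ManPG iteration. Then $X_k\to X_*$, and for all large $k$,*

$$\Delta_{k+1}\le\rho\,\Delta_k,\qquad \rho=1-\frac{L}{1600\,\ell\kappa}.$$

*Moreover, $\|V_k\|+\|X_k-X_*\|=O(\rho^{k/2})$.*

**Proof.** Put $\delta=F(Y_k)-F(X_{k+1})$. By (12) and (6),

$$F(Y_k)-\Phi_{t_k}(Y_k)\le\frac\delta{\alpha_k}+\frac\ell2\alpha_k\|V_k\|^2\le\frac{10}3\ell t_k\,\delta\le\frac{100\ell}{3L}\,\delta.$$

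Since $t_k\ge\tau$, we have $\Phi_{t_k}\le\Phi$. Let $\mathcal U$ be an open ball about $X_*$ on which (17) holds. If $Y_k\in\mathcal U$, then $\delta\ge(1-\rho)(F(Y_k)-F_*)$, and so $\Delta_{k+1}\le\rho\Delta_k$.

By (6), there is a constant $C$ with $\|Y_{k+1}-Y_k\|\le2\|V_k\|\le C\sqrt{\Delta_k}$. Also $\|X_{k+1}-Y_k\|\le\|V_k\|\to0$, so $X_*$ is an accumulation point of $(Y_k)$. Choose $k_0$ such that
$$\|Y_{k_0}-X_*\|+\frac{C\sqrt{\Delta_{k_0}}}{1-\sqrt\rho}$$
is less than the radius of $\mathcal U$. By induction, $Y_k\in\mathcal U$ and $\Delta_k\le\rho^{k-k_0}\Delta_{k_0}$ for all $k\ge k_0$. Summing the step bounds proves the remaining claims. □

**Remark 1.** One may run ATE-ManPG with $\ell$ as its Lipschitz estimate. This at most doubles $\ell$ and $\kappa$, and gives $\rho\le1-1/(6400\kappa)$ in terms of the original $\kappa$.

**Proposition 1** (Converse)**.** *Let $X_*$ be stationary and $\rho<1$. Suppose that the first ATE-ManPG step satisfies $F(X_1)-F_*\le\rho(F(X_0)-F_*)$ for every $X_0$ near $X_*$ with $F(X_0)>F_*$. Then (7) holds at $X_*$ for some $\eta$.*

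**Proof.** We have $\|X_1-X_0\|\le t_0\,\mathrm{sl}(X_0)$. By (13),
$$(1-\rho)(F(X_0)-F_*)\le F(X_0)-F(X_1)\le(t_0+\ell t_0^2/2)\,\mathrm{sl}(X_0)^2.\qquad\square$$

### 4.3. Optimality for General Convex Regularizers

A *query* consists of an affine subspace $\mathcal A\subseteq\mathbb R^{n\times r}$, a matrix $A$ and a number $t>0$. Its *answer* is

$$Z=\operatorname*{argmin}_{Z'\in\mathcal A}\ h(Z')+\tfrac1{2t}\|Z'-A\|^2,$$

together with $h(Z)$ and $\partial h(Z)$. Queries include the subproblem (4), the proximal map of $h$, and evaluation at a point.

A *method* knows $f$ and chooses each query as a measurable function of the earlier answers and a random seed. Its memory and computation are unrestricted. We require it to evaluate $h$ at each iterate, so its iterates are among the answers $Z_1,Z_2,\dots$.

**Theorem 2** (Asymptotic lower bound)**.** *There is an absolute constant $C_0$ with the following property. Let $\bar\kappa\ge C_0$ and $n\ge\max\{r,C_0\bar\kappa\log\bar\kappa\}$. There are a quadratic $f$ and a point $X_0\in\mathcal M$ such that, for every method, some finite convex $h$ satisfies:*

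*(a) $F-\min_{\mathcal M}F\le\eta^2\,\mathrm{sl}^2$ on $\{X\in\mathcal M:F(X)\le F(X_0)\}$, with $1+\ell\eta^2\le\bar\kappa$;*

*(b) almost surely, $\displaystyle\liminf_{k\to\infty}\big(F(Z_k)-\min_{\mathcal M}F\big)^{1/k}\ge e^{-C_0/\bar\kappa}$.*

We construct the instance first and prove the theorem after Lemma 3.

**One chain.** Let $T\ge20$ be a multiple of $4$ with $T<n$. Put $\psi(y)=(1-4y^2)_+^2$ and $\varphi(y)=(1+y^2)^{-1}$. With $y_0=0$, define

$$\Theta(y)=\sum_{i=1}^T\Big[1-\psi(y_{i-1})\varphi(y_i)+\big(|y_i|-\tfrac32\big)_+\Big],\qquad y\in\mathbb R^T.$$

Every summand is nonnegative, and $\Theta(0)=0$. We have $|\psi'|\le3.1$, $|\varphi'|\le0.65$, $|\varphi''|\le2$ and, almost everywhere, $|\psi''|\le32$. Hence $\Theta$ is $5\sqrt T$-Lipschitz and $\Theta+20\|\cdot\|^2$ is convex. For such functions, $\partial$ denotes the convex subdifferential of the sum minus the gradient of the quadratic.

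Every $\zeta\in\partial\Theta(y)$ satisfies

$$\langle\zeta,y\rangle\ge0,\qquad\text{and}\qquad\|\zeta\|\ge\tfrac18\ \text{ if }\ \Theta(y)>T/2.\tag{18}$$

Indeed, each contribution to $\zeta_i$ is zero or has the sign of $y_i$. If all $|y_i|\le\frac14$, then $\Theta(y)\le\frac8{17}T$. Otherwise take the first $i$ with $|y_i|>\frac14$. If $|y_i|>\frac32$, then $|\zeta_i|\ge1$. If not, then $|\zeta_i|\ge\psi(y_{i-1})|\varphi'(y_i)|\ge\frac9{16}\cdot\frac14$.

**Nested chains.** Let $U_0,U_1,\dots\in\mathrm{St}(n-1,T)$, let $\mathbf 1\in\mathbb R^T$ be the all-ones vector, and put

$$R_j=10^{-3(j+1)},\qquad s_j=R_j/\sqrt T,\qquad c_0=0,\qquad c_{j+1}=c_j+s_jU_j\mathbf 1.$$

Then $\|c_{j+1}-c_j\|=R_j$, so $c_j$ converges to a point $x_*$. For $x\in\mathbb R^{n-1}$, write $d_j=\|x-c_j\|$ and define

$$B_j(x)=s_j^2\,\Theta\Big(\frac{U_j^\top(x-c_j)}{s_j}-\mathbf 1\Big)-\frac{R_j^2}2+10R_j(d_j-2R_j)_+.\tag{19}$$

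Let $H_j=\max_{i\le j}B_i$ and $H=\sup_iB_i$. All these functions are $1$-Lipschitz and become convex when $20\|x\|^2$ is added.

The first term of (19) is $5R_j$-Lipschitz and vanishes at $c_{j+1}$. Therefore

$$10R_j(d_j-2R_j)_+\le B_j+\tfrac12R_j^2\le15R_jd_{j+1}.\tag{20}$$

Since $d_{i+1}\le d_j+2R_j$ for $i>j$, it follows that

$$\begin{aligned}d_j\ge3R_j&\ \Longrightarrow\ B_j\ge3R_jd_j\ \text{ and }\ \sup_{i>j}B_i\le B_j/10,\\ d_j<3R_j&\ \Longrightarrow\ \sup_{i>j}B_i\le R_j^2/10.\end{aligned}\tag{21}$$

**Lemma 3** (Geometry of $H$)**.** *For every choice of the matrices $U_j$:*

*(a) $H(x_*)=0$, and $H>0$ elsewhere;*

*(b) if $H(x)\ge R_j^2/5$, then $H=H_j$ near $x$;*

*(c) $H(x)\le C_1T\|g\|^2$ whenever $\|x\|\le1$ and $g\in\partial H(x)$, where $C_1$ is absolute.*

**Proof.** (a) At $x_*$ we have $d_{j+1}\le2R_{j+1}$, so (20) gives $-R_j^2/2\le B_j<0$. At any other point, $d_j\ge3R_j$ for large $j$, and (21) applies.

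(b) By (21), $\sup_{i>j}B_i(x)\le H(x)/2<H(x)$. Both $\sup_{i>j}B_i$ and $H$ are continuous.

(c) We may assume $x\ne x_*$. Let $j$ be the least index with $B_j(x)=H(x)$. Since $B_j(x)>0$, (20) gives $d_{j+1}>R_j/30\ge3R_{j+1}$. By (21), only the levels $j$ and $j+1$ can attain the maximum.

If $j\ge1$, then (21) forces $d_{j-1}<3R_{j-1}$, so $d_{j+1}\le5000R_j$. The last bound also holds for $j=0$. Hence
$$H(x)\le75000\,Ts_j^2.$$

By (b), $H$ is locally a finite maximum. Thus $g=\lambda(p+q)+(1-\lambda)g'$ with $\lambda\in[0,1]$. Here $p$ and $q$ are subgradients of the first and last terms of (19), and $g'\in\partial B_{j+1}(x)$. Let $e=(x-c_{j+1})/d_{j+1}$.

- The argument of $\Theta$ equals $U_j^\top(x-c_{j+1})/s_j$, so (18) gives $\langle p,e\rangle\ge0$.
- If $q\ne0$, then $d_j\ge2R_j$, so $q$ makes an angle of at most $30^\circ$ with $e$.
- We have $\|g'-10R_{j+1}e\|\le5R_{j+1}$, so $g'$ also makes an angle of at most $30^\circ$ with $e$.

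For $v=\lambda q+(1-\lambda)g'$, these facts give $\|g\|\ge\langle g,e\rangle\ge\langle v,e\rangle\ge\|v\|/2$. Consequently

$$\lambda\|p\|\le3\|g\|,\qquad \|g\|\ge\tfrac\lambda2\|q\|+5(1-\lambda)R_{j+1}.$$

Because $B_j(x)>0$, either $d_j>2R_j$ and $\|q\|=10R_j$, or $\Theta>T/2$ and $\|p\|\ge s_j/8$. In both cases $24\|g\|\ge\lambda s_j$. Also $200\|g\|\ge(1-\lambda)s_j$. Adding gives $\|g\|\ge s_j/224$, which proves (c). □

**Proof of Theorem 2.** *Step 1: the instance.* Let $x=x(X)$ consist of the first $n-1$ entries of the first column of $X$. Set

$$f=-60\|x\|^2,\qquad h=H(x)+60\|x\|^2,$$

and choose $X_0\in\mathcal M$ with $x(X_0)=0$. Then $F=H(x)$, $\min_{\mathcal M}F=0$ and $L=120$. The slope is at most $1$, so all model points have $\|x\|<2$, and we may take $\ell\le481$.

By (20) and (21), $H(0)\le30R_0^2$, whereas $H\ge\frac32R_0$ when $\|x\|\ge\frac12$. So $\|x\|<\frac12$ on the initial sublevel set. Regard $g\in\partial H(x)$ as an $n\times r$ matrix. Its normal component at $X$ has squared norm at most $\frac12(1+\|x\|^2)\|g\|^2\le\frac58\|g\|^2$. Lemma 3(c) now gives the inequality in (a) with $\eta^2=\frac83C_1T$.

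Choose $T$ as the largest multiple of $4$ with $1+481\eta^2\le\bar\kappa$. It is of order $\bar\kappa$.

*Step 2: passage times.* Draw the $U_j$ independently and uniformly. Let $\mathcal G_j$ be generated by the seed and $U_0,\dots,U_j$. Let $\nu_j\le\infty$ be the first $k$ with $F(Z_k)<R_j^2/5$.

If two convex functions agree near the answer for one of them, they give the same answer to that query. By Lemma 3(b), the run can therefore be simulated with $H_j$ in place of $H$ until the simulated value first falls below $R_j^2/5$, and this happens at time $\nu_j$. Hence $\nu_j$ and the query made at that time are $\mathcal G_j$-measurable. We claim that for $j\ge1$,

$$\mathbb P(\nu_j\ge\nu_{j-1}+T/4\mid\mathcal G_{j-1})\ge\tfrac12.\tag{22}$$

*Step 3: one direction per query.* Condition on $\mathcal G_{j-1}$, with $\nu_{j-1}<\infty$. Let $u_1,\dots,u_T$ be the columns of $U_j$. For $0\le m\le T/4$, define $B^m$ by (19) with $u_{m+1},\dots,u_T$ replaced by zero, and put

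$$h^m=\max\{H_{j-1},B^m\}+60\|x\|^2.$$

This function is $80$-strongly convex in $x$. At least $T-m-1$ summands of $\Theta$ in $B^m$ equal $1$. Together with the Lipschitz bound for $\Theta$, this gives

$$R_j^2/5\le B^m\le15R_j(d_j+R_j).\tag{23}$$

Simulate $T/4$ queries, beginning with the one at time $\nu_{j-1}$, and answer the $m$th of them using $h^m$. The $m$th query then depends only on $u_1,\dots,u_{m-1}$. Let $\bar x$ and $\hat x$ be the $x$-parts of its answers for $h^{m-1}$ and $h^m$, respectively. Call the simulation *good* if, for every $m$, one of the following holds:

- (i) $\|\bar x-c_{j-1}\|\ge3R_{j-1}$;
- (ii) $|\langle u_i,\bar x-c_j\rangle|\le s_j/4$ for all $i\ge m$.

If (i) fails, then $\|\bar x-c_j\|\le4000\sqrt T\,s_j$. Given $u_1,\dots,u_{m-1}$, the point $\bar x$ is fixed, and each $u_i$ with $i\ge m$ is uniform on the unit sphere of a space of dimension $n-m$. The spherical cap bound [22] states that
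$$\mathbb P(|\langle u_i,w\rangle|>\epsilon\|w\|)\le2e^{-(n-m)\epsilon^2/2}.$$
By a union bound over at most $T^2$ pairs $(m,i)$, the simulation is good with probability at least $\frac12$ once $n\ge C_2T\log T$, for an absolute constant $C_2$.

We show that a good simulation is the true run. In case (i), (21) and (23) show that $h$, $h^m$ and $h^{m-1}$ all equal $H_{j-1}+60\|x\|^2$ near $\bar x$. Their answers therefore coincide.

In case (ii), note that passing from $B^{m-1}$ to $B^m$ changes two products with values in $[0,1]$ and adds a nonnegative term that vanishes at $\bar x$. So $h^m\ge h^{m-1}-2s_j^2$ everywhere, and $h^m\le h^{m-1}+2s_j^2$ at $\bar x$. Adding the strong convexity inequalities at the two minimizers gives
$$80\|\hat x-\bar x\|^2\le4s_j^2.$$
Hence $|\langle u_i,\hat x-c_j\rangle|<s_j/2$ for all $i\ge m$. Near $\hat x$, all summands of $\Theta$ with index greater than $m$ therefore equal $1$, both in $B_j$ and in $B^m$. Thus $B_j=B^m$ there. By (23) and Lemma 3(b), $h=h^m$ near $\hat x$.

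By induction on $m$, all $T/4$ simulated answers are the true ones. By (23), their objective values are at least $R_j^2/5$. This proves (22).

*Step 4: conclusion.* The times $\nu_j$ are nondecreasing. By (8) and (22), $\liminf_j\nu_j/j\ge T/8$ almost surely. For large $k$ and $j=\lceil9k/T\rceil$, we then have $k<\nu_j$, and so $F(Z_k)\ge R_j^2/5$. Hence
$$\liminf_kF(Z_k)^{1/k}\ge10^{-54/T}.$$
By Fubini's theorem, for almost every fixed sequence $(U_j)$ this holds for almost every seed. □

**Remark 2.** By (21), this $h$ is semialgebraic on $\{\|x-x_*\|\ge\epsilon\}$ for every $\epsilon>0$. The hypothesis on $h$ in the next subsection thus cannot be dropped even if it fails only at $x=x_*$.

### 4.4. Acceleration for Semialgebraic Regularizers

In this subsection, $f$ is $C^2$ and $h$ is semialgebraic.

**Lemma 4** (Two-point estimates)**.** *For $Y,Y'\in\mathcal M$ and $E=Y'-Y$,*

$$\|V(Y')\|\le2\|V(Y)\|+2\|E\|.\tag{24}$$

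*Let $X_*$ be stationary. Uniformly over $Y,Y'$ within distance $s\to0$ of $X_*$, we have $\|W(Y)\|\le18\ell s$ and*

$$\Phi(Y')\ge\Phi(Y)+\langle W(Y),E\rangle-\ell\|E\|^2-o(s)\|E\|.\tag{25}$$

*In particular, $\Phi$ is $O(s)$-Lipschitz on this neighborhood.*

**Proof.** Write $V=V(Y)$, $V'=V(Y')$, $\Lambda=\Lambda(Y)$ and $J=\nabla f(Y')-\nabla f(Y)+E\Lambda$. Then $\|J\|\le\ell\|E\|$.

In the expression for $\Phi(Y')$, use $h(Y'+V')\ge h(Y+V)+\langle\xi,E+V'-V\rangle$ and eliminate $\xi$ by (5). Tangency of $V'$ at $Y'$ gives $-\langle Y\Lambda,V'\rangle=\langle E\Lambda,V'\rangle$. With (3), we obtain

$$\Phi(Y')-\Phi(Y)\ge\langle J,V'\rangle-8\ell\langle V,E\rangle+4\ell\|V'-V\|^2-\tfrac\ell2\|E\|^2.\tag{26}$$

Add the same inequality with $Y$ and $Y'$ exchanged. For $z=\|V'-V\|$, the result is
$$8z^2\le9z\|E\|+2\|E\|\|V\|+\|E\|^2.$$
This is impossible if $z>2\|E\|+\|V\|$, so (24) holds.

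Since $V(X_*)=0$, (24) gives $\|V\|\le2s$, and (9) bounds $W(Y)$. In (26), we have $\langle J,V'-V\rangle+4\ell z^2\ge-\frac\ell{16}\|E\|^2$. Symmetry and continuity of $\nabla^2f$ give

$$\langle\nabla f(Y')-\nabla f(Y),V\rangle=\langle\nabla f(Y+V)-\nabla f(Y),E\rangle+o(s)\|E\|.$$

Together with $\langle E\Lambda,V\rangle=\langle V\Lambda,E\rangle$, this yields (25). Exchanging $Y$ and $Y'$ gives the Lipschitz bound. □

**Lemma 5** (Asymptotic Euler identity)**.** *If $X_*$ is stationary, then as $Y\to X_*$ in $\mathcal M$,*

$$\langle W(Y),Y-X_*\rangle=2(\Phi(Y)-F_*)+o(\|Y-X_*\|^2).$$

**Proof.** Fix a unit vector $D\in T_{X_*}\mathcal M$. We first show that

$$q(D)=\lim_{s\downarrow0}s^{-2}\big(\Phi(\mathrm{Retr}_{X_*}(sD))-F_*\big)$$

exists. The quotient is bounded, by Lemma 4 and $\Phi(X_*)=F_*$.

Replace $f$ in (4) by its second-order Taylor polynomial at $X_*$, keeping $t=\tau$, and call the resulting envelope $\tilde\Phi$. At distance $O(s)$ from $X_*$, the value of $f$ changes by $o(s^2)$ and its gradient by $o(s)$. By strong convexity the minimizer changes by $o(s)$, so both minimizers are $O(s)$. Hence $\Phi-\tilde\Phi=o(s^2)$. By the Tarski–Seidenberg theorem, the quotient formed with $\tilde\Phi$ is a semialgebraic function of $s$. A bounded semialgebraic function of one variable has one-sided limits [23], so $q(D)$ exists.

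Now let $Y_m\to X_*$ with $s_m=\|Y_m-X_*\|>0$. Pass to a subsequence along which $(Y_m-X_*)/s_m\to D$ and $W(Y_m)/s_m\to w$. By (3), $D$ is tangent. By the Lipschitz bound of Lemma 4, $(\Phi(Y_m)-F_*)/s_m^2\to q(D)$.

Apply (25) to $Y_m$ and $\mathrm{Retr}_{X_*}((1+b)s_mD)$, divide by $s_m^2$, and take limits:

$$(1+b)^2q(D)\ge q(D)+b\langle w,D\rangle-\ell b^2\qquad(|b|<1).$$

Letting $b\to0$ from both sides gives $\langle w,D\rangle=2q(D)$. Every sequence has such a subsequence, which proves the lemma. □

**Lemma 6** (One momentum epoch)**.** *Fix $N\ge1$.*

*(a) There is a constant $C_N$ such that every realization of (10) satisfies $\|P_j-P_0\|+\|D_j\|\le C_N\|V(P_0)\|$ for $j\le N$.*

*(b) If $X_*$ is stationary and $s=\|P_0-X_*\|\to0$, then*

$$\mathbb E\,F(P_N)-F_*\le(8\ell+o(1))\,s^2/N^2.$$

**Proof.** (a) Put $b_j=\|V(P_0)\|+\|P_j-P_0\|+\|D_j\|$. By (2) and (24), $\|V(Q_j)\|\le2b_j$ and $\|P_{j+1}-P_j\|\le3b_j$. Then (9) and (10) give $b_{j+1}\le(2j+9)b_j$.

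(b) By (a) and (24), all points below are within $O(s)$ of $X_*$, and $D_j=O(s)$. All error terms are uniform over realizations. Define

$$S_j=P_j+D_j,\qquad A_j=ja_j,\qquad \mathcal E_j=A_j(F(P_j)-F_*)+\tfrac12\|S_j-X_*\|^2,$$

and note that $A_{j+1}=(j+2)a_j$. Condition on $(P_j,D_j)$, and put $\gamma(\theta)=\mathrm{Retr}_{P_j}(\theta D_j)$ and $g=\Phi\circ\gamma-F_*$.

By Lemma 4, $g$ is Lipschitz. Applying (25) on both sides of a point of differentiability gives $g'=\langle W(\gamma),\gamma'\rangle+o(s^2)$. The formula for the retraction gives
$$\gamma'(\theta)=D_j+O(s^2),\qquad S_j-\gamma(\theta)=(1-\theta)D_j+O(s^2).$$
By Lemma 5, for almost every $\theta$,

$$\langle W(\gamma(\theta)),S_j-X_*\rangle=2g(\theta)+(1-\theta)g'(\theta)+o(s^2).$$

For $j\ge1$, integration by parts gives $\mathbb E[(1-\theta_j)g'(\theta_j)]=j\,(\mathbb E\,g(\theta_j)-g(0))$. Therefore

$$a_j\,\mathbb E\langle W(Q_j),S_j-X_*\rangle=A_{j+1}\mathbb E\,g(\theta_j)-A_jg(0)+o(s^2).\tag{27}$$

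For $j=0$, (27) is Lemma 5 itself.

The point $S_{j+1}$ is the orthogonal projection of $S_j-a_jW(Q_j)$ onto $P_{j+1}+T_{P_{j+1}}\mathcal M$. By (3), this affine space is within $O(s^2)$ of $X_*$. Pythagoras' theorem, (9) and (14) give

$$\begin{aligned}\mathcal E_{j+1}\le{}&A_{j+1}g(\theta_j)+\tfrac12\|S_j-X_*\|^2-a_j\langle W(Q_j),S_j-X_*\rangle\\&+\Big[\tfrac{81}{512}(j+1)^2-\tfrac7{32}(j+1)(j+2)\Big]\|V(Q_j)\|^2+O(s^4).\end{aligned}$$

The bracket is negative, and $g(0)\le F(P_j)-F_*$. By (27), $\mathbb E\,\mathcal E_{j+1}\le\mathbb E\,\mathcal E_j+o(s^2)$. Sum over $j<N$, using $\mathcal E_0=s^2/2$ and $A_N\ge N^2/(16\ell)$. □

Lemma 6 involves the distance to the actual limit. When stationary points are not isolated, (7) alone does not control this distance. The plain epochs provide the missing control.

**Theorem 3** (Accelerated linear convergence)**.** *Let $f$ be $C^2$ and $h$ be semialgebraic. For every $X_0$, almost every run of Algorithm 1 has the following property. If the KL inequality holds at each of its accumulation points, then $X_k$ converges to a stationary point $X_*$, and for every constant $\eta$ satisfying (7) at $X_*$,*

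$$\limsup_{k\to\infty}\Delta_k^{1/k}\le e^{-1/(62\sqrt\kappa)},\qquad \limsup_{k\to\infty}\big(\|V_k\|+\|X_k-X_*\|\big)^{1/k}\le e^{-1/(124\sqrt\kappa)}.$$

*In particular, $\|V_k\|\le\varepsilon$ is reached within $(124+o(1))\sqrt\kappa\log(1/\varepsilon)$ iterations as $\varepsilon\downarrow0$.*

**Proof.** *Step 0: exceptional events.* Let $\mathcal C$ be the set of values of $F$ at stationary points where the KL inequality holds. By (7), each such value is the maximum of $F$ over the stationary points in some member of a countable base of $\mathcal M$. So $\mathcal C$ is countable.

Let $\mathcal F_i$ be the history before epoch $i$. Fix $c\in\mathcal C$ and an integer $N\ge1$. Let $\tilde P_N$ be the result of $N$ steps of (10) from $X_{k_i}$ with fresh random numbers. Define

$$\Gamma_i=F(X_{k_i})-c,\qquad \Xi_i=F(\tilde P_N)-c,\qquad I_i=\mathbf 1\{\Gamma_{i+1}\le\Gamma_i/4\},$$

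$$e_i=\mathbb E[\Xi_i\mid\mathcal F_i],\qquad p_i=\mathbb P(\Xi_i<0\mid\mathcal F_i),\qquad \pi_i=\mathbb E[I_i\mid\mathcal F_i].$$

In an active epoch, the safeguard ensures $F(X_{k_{i+1}})\le F(P_j)$ for all $j\le N_i$. Hence, when $N_i\ge N$,

$$\mathbb P(\Gamma_{i+1}<0\mid\mathcal F_i)\ge\tfrac34p_i,\qquad \pi_i\ge\tfrac34\,\mathbb P(\Xi_i\le\Gamma_i/4\mid\mathcal F_i).\tag{28}$$

By (8), outside a single null set the following hold for all $c$, $N$ and integers $m\ge1$.

- (E1) If $e_i>0.12\,\Gamma_i$ for infinitely many $i$, then for infinitely many of these $i$ the epochs $i,\dots,i+m-1$ are all plain.
- (E2) If $\Gamma_i\ge0$ for all $i$, then $p_i\mathbf 1\{N_i\ge N\}\to0$.
- (E3) $\sum_{i<l}(I_i-\pi_i)=o(l)$.

For (E1), apply (8) along each residue class modulo $m$, noting that $m$ consecutive plain epochs have conditional probability $4^{-m}$.

Fix a run outside this null set that satisfies the KL hypothesis. Constants $C$ below may depend on the run.

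*Step 1: a preliminary linear rate.* By (15), $V_k\to0$. So $(X_k)$ and $(Y_k)$ have the same accumulation points, and these are stationary by (24). By compactness and (17), there is $\rho<1$ with $\Delta_{k+1}\le\rho\Delta_k$ for large $k$. By (15), $\lambda_k$ then grows at least linearly, so the epoch lengths are bounded by some $\bar N$.

In both kinds of epoch, $F(X_{k_i}^+)\ge F(X_{k_i+1})$. So (14) gives $\|V(X_{k_i})\|\le C\sqrt{\Delta_{k_i}}$. By Lemma 6(a) and (15), all iterates of epoch $i$ are within $C\sqrt{\Delta_{k_i}}$ of $X_{k_i}$. Summing over epochs shows that $X_k$ converges to a point $X_*$, and that

$$\|X_k-X_*\|\le C\sqrt{\Delta_{k_i}}\qquad(k\ge k_i).\tag{29}$$

If some $\Delta_k$ is zero, the theorem follows, so assume that none is. Take $c=F_*$ and $N=\lceil30\sqrt\kappa\rceil$. Then $\Gamma_i=\Delta_{k_i}$.

*Step 2: plain epochs locate the limit.* For large $k$ in a plain epoch, (17) gives $\Delta_k-\Delta_{k+1}\ge\Delta_k/(25\kappa)$. With (15),

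$$\|X_{k+1}-X_k\|\le\sqrt{\frac{2}{15\ell}}\;\frac{5\sqrt\kappa\,(\Delta_k-\Delta_{k+1})}{\sqrt{\Delta_k}}\le\sqrt{\frac{40\kappa}{3\ell}}\,\big(\sqrt{\Delta_k}-\sqrt{\Delta_{k+1}}\big).$$

Suppose that $i$ is large and the epochs $i,\dots,i+m-1$ are plain. Sum this bound over those epochs and apply (29) at epoch $i+m$:

$$\|X_{k_i}-X_*\|\le\Big(\sqrt{40\kappa/(3\ell)}+C\rho^{m/2}\Big)\sqrt{\Gamma_i}.$$

Since $320/3<107$, we can fix $m$ so large that this implies $8\ell\|X_{k_i}-X_*\|^2\le107\kappa\,\Gamma_i$.

Lemma 6(b) is a statement about a deterministic function of the starting point, and it holds at every stationary point. It therefore applies to the realized limit $X_*$. For all large $i$ that begin $m$ plain epochs, it gives
$$e_i\le\big(\tfrac{107}{900}+o(1)\big)\Gamma_i\le0.12\,\Gamma_i.$$
By (E1), $e_i\le0.12\,\Gamma_i$ holds for *all* large $i$.

*Step 3: long epochs succeed often.* By (13), (24), (29) and Lemma 6(a), every realization of $\Xi_i$ is at least $-C\Gamma_i$. For large $i$ with $N_i\ge N$, (E2) gives

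$$\mathbb E[(\Xi_i)_+\mid\mathcal F_i]\le(0.12+Cp_i)\Gamma_i\le\Gamma_i/8.$$

Markov's inequality and (28) yield $\pi_i\ge3/8$ for these $i$.

*Step 4: the epoch length adapts.* Put $u_k=\log(1/\Delta_k)$ and $\omega=\liminf_ku_k/k$. By Step 1, $\omega>0$. By (14)–(16),

$$u_{k-1}-O(1)\le\lambda_k\le u_k+O(1).\tag{30}$$

Suppose that $\omega<1/(2N)$. Choose $\omega'$ with $\omega<\omega'<\min\{1/(2N),1.01\,\omega\}$, and put $z_i=u_{k_i}-\omega'k_i$.

For large $i$, the left inequality of (30) gives $N_i\le1.01/(2\omega)$. Hence $\omega'N_i<0.511<\frac38\log4$, and

$$z_{i+1}-z_i\ge\big(I_i-\tfrac38\big)\log4.\tag{31}$$

If $i$ is large and $z_i<0$, the right inequality of (30) gives $N_i\ge N$. Step 3 then yields
$$z_{i+1}-z_i\ge(I_i-\pi_i)\log4.$$

Consider a maximal stretch of consecutive large indices on which $z_i<0$. By (31), its first value is bounded below by a constant independent of the stretch. By (E3), the sum of $I_i-\pi_i$ over any subinterval of $[0,l]$ is $o(l)$, uniformly in the subinterval. Hence $z_l\ge-o(l)$.

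Since $k_l\ge l$, the epoch lengths are bounded and $u_k$ is nondecreasing, this implies $\omega\ge\omega'$, a contradiction. Therefore
$$\omega\ge\frac1{2N}\ge\frac1{62\sqrt\kappa}.$$
The bounds on $\|V_k\|$ and $\|X_k-X_*\|$ follow from (15), (29) and $N_i\le\bar N$. □

## 5. Examples

**Example 1** (The relative-error condition can fail)**.** On $\mathrm{St}(2,1)$, take $f=0$, $L=1$ and $h(x)=|x_1-\frac12|$. Let $x_*=(\frac12,\frac{\sqrt3}2)$. At nearby points $x\ne x_*$ the slope equals $x_2$, so (7) holds.

From a nearby work point $y\ne x_*$, the subproblem gives $y_1+V_1=\frac12$, and the unit step is accepted. The new iterate has first coordinate $\frac12(1+\|V\|^2)^{-1/2}$. It is thus within $O(\|V\|^2)$ of $x_*$ but different from it. The next extrapolation has length of order $\|V\|$ and is rejected.

Along this run, $V_k\to0$ while $\mathrm{sl}(X_k)\to\sqrt3/2$. Assumption 1 of [2] would require $\mathrm{sl}(X_k)=O(\|V_{k-1}\|)$, so it fails, whereas Theorem 1 applies.

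**Example 2** (ATE-ManPG does not accelerate on sparse PCA)**.** Let $x_*=(1,1)/\sqrt2$ and
$$F(x)=-b\langle x_*,x\rangle^2+\|x\|_1,\qquad 2b=\sqrt2+\epsilon,\qquad 0<\epsilon<1/16.$$
At angle $s$ from $x_*$ on the circle, $F-F_*=\frac\epsilon2s^2+O(s^4)$. So (7) holds with $\eta^2=1/\epsilon$, and $\kappa$ is of order $1/\epsilon$.

With $L=2b$, ATE-ManPG satisfies $\|V_k\|\le8\epsilon\|Y_k-x_*\|$ near $x_*$. By (6),
$$\|Y_{k+1}-x_*\|\ge(1-16\epsilon)\|Y_k-x_*\|.$$
Every run that converges to $x_*$ without reaching it therefore has $\liminf_k\Delta_k^{1/k}\ge1-32\epsilon$. By Theorem 3, almost every run of Algorithm 1 converging to $x_*$ has asymptotic factor $1-\Omega(\sqrt\epsilon)$.

**Limitations.** Theorem 3 is asymptotic, and its proof gives no bound on when the accelerated regime begins. Algorithm 1 needs the constant $\ell$ and exact subproblem solves, and it has not been tested numerically. We do not claim that $\sqrt\kappa$ is optimal for semialgebraic problems. KL exponent $1/2$ remains a hypothesis, and it can fail for sparse PCA [2, Remark 1].

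## 6. Conclusions

With exact subproblem solves, KL exponent $1/2$ alone gives linear convergence of ATE-ManPG. For general convex regularizers in dimension $n\gtrsim\kappa\log\kappa$, the resulting linear dependence on $\kappa$ cannot be improved by any method based on proximal queries, even asymptotically. For $C^2$ losses and semialgebraic regularizers, safeguarded randomized extrapolation almost surely improves the asymptotic dependence to $\sqrt\kappa$, without transversality or second-order sufficiency.
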